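# A SHORT PROOF OF THE SCHMIDLER–WOODARD LOWER BOUND FOR ADAPTIVE MCMC METHODS

Claude

*Autonomous unpublished manuscript*

Schmidler and Woodard bounded from below the mixing time of any adaptive Markov chain Monte Carlo (MCMC) algorithm that combines fixed Markov kernels with resampling from its own past. We derive their bound, with the same constant and in the same generality, from one triangle inequality applied to the law of the sampler's history. No hitting times or couplings of processes are needed. The same inequality replaces the two inductive coupling constructions behind their slow mixing results for mixtures of normals, and gives explicit bounds over a larger range of parameters.

*Keywords and phrases:* adaptive Monte Carlo, mixing time, conductance, perturbation bound, equi-energy sampler.

## 1. Introduction

Adaptive MCMC methods use earlier samples to choose later moves. Some, such as adaptive Metropolis (Haario et al., 2001), tune a proposal distribution. Others, such as the equi-energy sampler (Kou et al., 2006) and importance-resampling MCMC (Atchadé, 2009), jump to states already visited. The main result of Schmidler and Woodard (henceforth SW), their Theorem 4.1, limits the speed of the second kind of sampler in terms of conductance.

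Later work gives complementary results. These include finite-sample upper bounds (Pillai and Smith, 2013), slow mixing of equi-energy sampling on a Potts model (Ebbers and Löwe, 2019), and lower bounds driven by the tails of the target (Brown and Rosenthal, 2024). We know of no earlier proof of Theorem 4.1 other than the original.

That proof compares the sampler with a version that is forbidden to enter a set $A$. It introduces the hitting time of $A$ and an array of variables recording rejected moves. It then identifies the law of the first entrance of one process with that of the first rejection of the other, takes a union bound over time, and passes to a quantile of the hitting time.

These steps can be dropped. The *history* of any sampler is a Markov chain, and Markov kernels do not increase total variation distance. So the distance between the laws of the two histories grows at each iteration by at most the discrepancy of a single step.

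This recursion is a standard device in the perturbation theory of Markov chains (Mitrophanov, 2005; Rudolf and Schweizer, 2018); see Abate et al. (2013) for perturbation bounds on path laws. Both comparison processes used below are due to SW, as is the use of rotational symmetry in the examples. Our contribution is to show that the recursion does the work of their hitting-time argument and of their two couplings, which were modeled on Roberts and Rosenthal (2007).

Sections 2 and 3 give the definitions, and Section 4 contains the whole proof of the main theorem. Section 5, on which that proof does not depend, treats mixtures of normals. Section 6 concludes.

## 2. Multichain Resampling Methods

A sampler consists of $I$ chains $X_n=(X_n^{(1)},\dots,X_n^{(I)})$ on a general state space $\mathcal X$. Chain $i$ has target $\pi^{(i)}$, and $\pi^{(1)}=\pi$ is the distribution of interest.

In a *multichain resampling* (MRAM) process, given the history $X_{0:n}$, chain $i$ moves according to

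$$K_{i,n}=\alpha T_i+(1-\alpha)R_{i,n},\qquad 0<\alpha\le 1 .$$

Here $T_i$ is a fixed ergodic $\pi^{(i)}$-reversible Markov kernel. The resampling kernel $R_{i,n}$ proposes a state occurring in $X_{0:n}$ and accepts or rejects it. Its weights and acceptance probabilities may depend on the history in any measurable way.

## 3. Mixing Times and Conductance

Write $\|\lambda-\lambda'\|=\sup_B|\lambda(B)-\lambda'(B)|$ for total variation distance, and $\lambda T(B)=\int\lambda(dx)T(x,B)$. Since $0\le T(\cdot,B)\le1$, every Markov kernel satisfies $\|\lambda T-\lambda'T\|\le\|\lambda-\lambda'\|$.

Let $\pi_n$ be the law of $X_n^{(1)}$. The mixing time is

$$\tau_\epsilon=\sup\,\min\{n:\|\pi_{n'}-\pi\|<\epsilon\ \text{ for all } n'\ge n\},$$

where the supremum is over the laws of $X_0$.

Fix a measurable set $A$ with $0<\pi^{(i)}(A)<1$ for all $i$, as SW require for the following quantities to be defined. Its *conductance* and *persistence* are

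$$\Phi_{T_i}(A)=\frac{\int_A\pi^{(i)}(dx)\,T_i(x,A^c)}{\pi^{(i)}(A)\,\pi^{(i)}(A^c)},\qquad \gamma(A,i)=\min\Big\{1,\frac{\pi^{(i)}(A)}{\pi(A)}\Big\}.$$

The *restricted process* $Y$ starts its chains independently from the conditional laws $\pi^{(i)}|_{A^c}$. It applies the rules of $X$ to its own history, except that a chain which would move into $A$ stays where it is. With $\nu_n^{(i)}$ the law of $Y_n^{(i)}$, define

$$\psi_A=\sup_{i,\;n\ge0}\ \frac{\nu_n^{(i)}T_i(A)}{\pi^{(i)}|_{A^c}T_i(A)} .$$

The denominators are positive by ergodicity, so $1\le\psi_A<\infty$.

## 4. The Bound for MRAM Processes

**THEOREM 4.1 (Schmidler and Woodard).** *For every MRAM process, every set $A$ as above and every $\epsilon>0$,*

$$\tau_\epsilon\ \ge\ (\pi(A)-\epsilon)\Big[I\,\psi_A\max_i\gamma(A,i)\,\Phi_{T_i}(A)\Big]^{-1}.$$

PROOF. Call the bracketed quantity $b$. Reversibility gives $\pi^{(i)}|_{A^c}T_i(A)=\pi^{(i)}(A)\Phi_{T_i}(A)$, and $\pi^{(i)}(A)\le\gamma(A,i)$. Hence $\sum_i\nu_n^{(i)}T_i(A)\le b$ for all $n$.

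Start $X$ from the law of $Y_0$. Let $\lambda_n,\tilde\lambda_n$ be the laws of $X_{0:n},Y_{0:n}$, and let $P_n,\tilde P_n$ be the kernels that extend these histories by one iteration. From a history $h=x_{0:n}$ lying in $A^c$, the kernels differ only in that $\tilde P_n$ cancels moves into $A$. Resampling cannot produce such a move, so $\|P_n(h,\cdot)-\tilde P_n(h,\cdot)\|\le\sum_iT_i(x_n^{(i)},A)$. This bound has mean at most $b$ under $\tilde\lambda_n$. Therefore

$$\|\lambda_{n+1}-\tilde\lambda_{n+1}\|\le\|\lambda_nP_n-\tilde\lambda_nP_n\|+\|\tilde\lambda_nP_n-\tilde\lambda_n\tilde P_n\|\le\|\lambda_n-\tilde\lambda_n\|+b. \tag{1}$$

Since $\lambda_0=\tilde\lambda_0$ and $Y$ avoids $A$, we get $\pi_n(A)\le\|\lambda_n-\tilde\lambda_n\|\le nb$. If $\tau_\epsilon$ is finite, taking $n=\tau_\epsilon$ gives $\pi(A)-\epsilon<\pi_n(A)\le\tau_\epsilon b$. □

Reversibility served only to equate the stationary flows into and out of $A$, for which invariance suffices. The hitting-time estimate of SW is a by-product: the event that $X$ visits $A$ by time $n$ is null under $\tilde\lambda_n$, so it has probability at most $nb$.

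The argument in (1) applies to any two processes $X$ and $Y$. If $\|P_j(h,\cdot)-\tilde P_j(h,\cdot)\|\le e_j(h)$ for measurable functions $e_j$, it gives

$$\|\lambda_n-\tilde\lambda_n\|\le\|\lambda_0-\tilde\lambda_0\|+\sum_{j<n}E\,e_j(Y_{0:j}). \tag{2}$$

## 5. Slow Mixing on a Mixture of Normals

Consider the mixture studied by SW, translated so that its wider component is centered at the origin:

$$\pi(x)=\tfrac12N_d(x;0,\sigma_1^2\mathrm I_d)+\tfrac12N_d(x;2\mu\mathbf 1_d,\sigma_2^2\mathrm I_d),\qquad\sigma_1>\sigma_2 .$$

As in their appendices, the state space is all of $\mathbb R^d$. SW assume $\mu>2\sigma_1$ and $\sigma_1/\sigma_2<\sqrt e$. We need only

$$\kappa:=2\mu^2/\sigma_2^2-\log(\sigma_1/\sigma_2)>0,$$

which holds for every ratio $\sigma_1/\sigma_2>1$ once $|\mu|\ge\sigma_1/2$. Put

$$c=\tfrac12(\sigma_2^{-2}-\sigma_1^{-2}),\qquad s=\min\{1,\,c\sigma_2^4/(2\mu^2)\},\qquad\theta=s^{-1}e^{-s\kappa d}.$$

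Thus $\theta$ is exponentially small in $d$.

### 5.1. The samplers

In each sampler below, the chains update independently given the history $h$.

*Isotropic Metropolis samplers.* Chain $i$, at $x$, proposes $y\sim q_{i,n}(h,\cdot)$ and accepts with probability

$$\min\{1,\ a_{i,n}(h,y)\,[\pi(y)/\pi(x)]^{\beta}\},\qquad 0\le\beta\le1. \tag{3}$$

Neither $q$ nor $a$ involves the target, and both are unchanged when one orthogonal map is applied to $h$ and $y$.

This class contains adaptive Metropolis and inter-chain adaptation (Craiu et al., 2009) when the initial proposal covariance is a multiple of the identity, as the symmetry argument of SW also requires. It also contains independence samplers that propose from a kernel density estimate of the history with a rotationally symmetric kernel.

*Tempered resampling samplers.* Take $1=\beta_1>\dots>\beta_I>0$. Let $T_i$ be the Metropolis kernel for $\pi^{\beta_i}$, with proposal uniform on the ball of radius $1/d$ about the current state. Chain $I$ uses $T_I$ alone, and each chain $i<I$ also resamples from the past of chain $i+1$.

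- Importance-resampling MCMC (IR-MCMC) jumps to a past state $y$ chosen with weight proportional to $\pi(y)^{\beta_i-\beta_{i+1}}$.
- The equi-energy sampler bins the energy $-\log\pi$ using $M\ge1$ thresholds; Kou et al. (2006) use one per chain. It proposes a uniformly chosen past state in the current bin and accepts by (3), with $a=1$ and $\beta=\beta_i-\beta_{i+1}$. If that bin is empty, it holds or uses $T_i$, by a fixed convention.

### 5.2. The bounds

**THEOREM 5.1.** *Suppose $\kappa>0$, and start the chains independently from $N_d(0,v_i\mathrm I_d)$ with $v_i\ge\sigma_1^2$. Then $\|\pi_n-\pi\|\ge\frac12-r_n$, where*

1. *$r_n=2(n+1)I\theta$ for isotropic Metropolis samplers;*
2. *$r_n=(n+2)^2I\theta$ for IR-MCMC;*
3. *$r_n=C(n+1)IMd^2\theta^{1/3}$ for the equi-energy sampler, with $C$ depending only on $\sigma_1$.*

For fixed $\epsilon<1/2$, mixing therefore takes exponentially many iterations unless $I$, or $M$ in part 3, is itself exponentially large. Part 1 corresponds to Theorems 5.2 and 6.1 of SW, and parts 2 and 3 to their Theorem 5.1. Ge et al. (2018, Appendix F) prove a related query lower bound for perturbed mixtures.

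Let $f=\frac12N_d(\cdot\,;0,\sigma_1^2\mathrm I_d)$, and write $\pi=f(1+L)$ and $\ell=\log(1+L)$. Call a random vector *spherical* if its law is invariant under orthogonal maps. One moment estimate takes the place of the balls, cones and spherical caps used by SW.

**LEMMA 5.1.** *If $Z$ is spherical with law $\zeta$, then $E\,\ell(Z)\le\theta$ and $\|\zeta-\pi\|\ge\frac12-2\theta$.*

PROOF. Write a standard normal vector as $G=|G|U$, with $U$ uniform on the unit sphere and independent of $|G|$. Jensen's inequality gives $E|G|^{2k}\ge d^k$, so $E\langle U,w\rangle^{2k}\le d^{-k}E\langle G,w\rangle^{2k}$. Odd moments vanish, and summing the exponential series yields $Ee^{\langle U,w\rangle}\le e^{|w|^2/(2d)}$.

Now $\log L(x)=-\kappa d-c|x|^2+2\mu\sigma_2^{-2}\langle x,\mathbf 1_d\rangle$. So for every $r\ge0$,

$$E\,L(rU)^s\le\exp\{-s\kappa d-sr^2(c-2s\mu^2\sigma_2^{-4})\}\le s\theta .$$

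Conditioning on $|Z|$ gives $E\,L(Z)^s\le s\theta$. The first claim follows because $s\ell\le\log(1+L^s)\le L^s$.

For the second, let $B=\{L\ge1\}$. Markov's inequality gives $\zeta(B)\le\theta$. Since $2f$ is itself a spherical density,

$$\pi(B)\ge\int_BfL=\tfrac12-\int_{B^c}fL\ge\tfrac12-\int fL^s\ge\tfrac12-\theta .\qquad\square$$

PROOF OF THEOREM 5.1, PART 1. Let $Y$ now be the same sampler, from the same start, with $f$ in place of $\pi$. Its initial law and its rules are orthogonally invariant, so all its states and proposals are spherical.

The map $u\mapsto\min\{1,e^u\}$ is 1-Lipschitz. Replacing $\pi=fe^{\ell}$ by $f$ therefore changes (3) by at most $\ell(x)+\ell(y)$. Total variation is subadditive over product measures, so we may take

$$e_j(h)=\sum_i\Big[\ell(x_j^{(i)})+\int\ell(y)\,q_{i,j}(h,dy)\Big].$$

Lemma 5.1 gives $E\,e_j(Y_{0:j})\le2I\theta$. By (2), $\pi_n$ is within $2nI\theta$ of the law of $Y_n^{(1)}$. That law is at distance at least $\frac12-2\theta$ from $\pi$, again by the lemma. □

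Parts 2 and 3 are proved in Appendix A.

## 6. Conclusions

The bound of SW follows from a single comparison between the laws of two histories. Comparing with the restricted process gives their main theorem, and comparing with a sampler for one normal component gives slow mixing on the mixture. In each case only one step of the algorithm has to be examined. SW expect slow mixing for all parameter values of the mixture. Theorem 5.1 confirms this when $\sigma_1>\sigma_2$ and $\kappa>0$, and does not address the remaining cases.

## APPENDIX A: PROOF OF THEOREM 5.1, PARTS 2 AND 3

Again let $Y$ be the sampler with $f$ in place of $\pi$, including in the weights and energies. Its states and proposals are spherical. As in part 1, the acceptance probabilities (3) contribute at most $2\theta$ per chain to $E\,e_j(Y_{0:j})$.

**A.1. IR-MCMC.** At time $j$, let $w_k$ and $\tilde w_k$ be the normalized resampling weights of chain $i$ computed from $\pi$ and from $f$. Put $m=\sum_{k\le j}\ell(x_k^{(i+1)})$. Passing from $f$ to $\pi$ multiplies each unnormalized weight by a factor in $[1,e^m]$, so $w_k\ge e^{-m}\tilde w_k$. The two resampling laws are thus within $1-e^{-m}\le m$ of each other.

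Under $Y$, the mean of $m$ is at most $(j+1)\theta$. Averaging over the two kinds of move gives $E\,e_j(Y_{0:j})\le(j+2)I\theta$. By (2) and Lemma 5.1,

$$\|\pi_n-\pi\|\ge\tfrac12-2\theta-I\theta\sum_{j<n}(j+2)\ge\tfrac12-(n+2)^2I\theta.\qquad\square$$

**A.2. The equi-energy sampler.** The energies $-\log\pi$ and $-\log f$ may place a point in different bins. To account for this, store each state in the history together with its bin label. A label is computed when a point first appears, as an initial state or a local proposal, and is copied thereafter.

Given a labeled history, the two samplers have the same proposal law. They differ only in their acceptance probabilities and in the labels they give to new points.

Let $Z$ be an initial state or local proposal of $Y$, and let $\delta=\theta^{2/3}$. Its two labels differ only if some threshold $t$ satisfies $t\le-\log f(Z)<t+\ell(Z)$. In that case one of two events occurs:

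- $\ell(Z)>\delta$, which has probability at most $\theta^{1/3}$ by Lemma 5.1;
- $|Z|^2$ lies in one of $M$ fixed intervals of length $u=2\sigma_1^2\delta$.

With the other coordinates fixed, each interval confines the first coordinate to a set of Lebesgue measure at most $2\sqrt u$. For an initial state, the interval therefore has probability at most $\sqrt u/\sigma_1$. For a point uniform on any ball of radius $1/d$, it has probability at most

$$2\sqrt u\;d\,V_{d-1}/V_d\le d^2\sqrt u .$$

Here $V_d$ is the volume of the unit ball, which contains a double cone of volume $2V_{d-1}/d$.

So the labels differ with probability at most $p=C'Md^2\theta^{1/3}$, where $C'$ depends only on $\sigma_1$. In (2), the initial distance is at most $Ip$ and each summand is at most $I(2\theta+p)$. Lemma 5.1 then gives

$$\|\pi_n-\pi\|\ge\tfrac12-(n+1)I(2\theta+p).$$

This proves part 3 with $C=C'+2$ when $\theta\le1$. The claim is trivial when $\theta>1$. □
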